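\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathscr{H}_{\infty}}

\begin{document}
\title{Entropy rates for Horton self-similar trees in the square lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chunikhina's entropy rate for binary trees with Horton exponent $R>2$ counts all such trees, whereas a river network has to fit in the plane. We ask how far the rate drops when the trees must have a crossing-free drawing in the square lattice with edges of length at most $L$. First, we prove that a binary plane tree whose balls of radius $r$ have $O(r^2/\log^7 r)$ vertices has such a drawing, with $L$ independent of the size of the tree. Then we show that, for fixed $R$ and large $L$, the loss of entropy is $\Theta(L^{-2\log R/\log(4/R)})$ if $R<4$ and $2^{-\Theta(L\log^2L)}$ if $R>4$. For $R=4$ the loss is positive and at most $2^{-\Omega(L^{1/4})}$; in this case our bounds do not match.
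\end{abstract}

\section{Introduction}

River basins and the veins of leaves are branching structures that live on a surface. Their channels occupy space and do not cross. The usual statistics of such structures, the Horton-Strahler numbers \cite{horton,strahler}, ignore this and depend only on the combinatorial tree.

Shreve \cite{shreve} counted the trees with given Horton-Strahler numbers. From his formula, Chunikhina \cite{chun} obtained the number of bits per vertex needed to encode a tree that obeys the Horton law with exponent $R$. Her extension to Tokunaga self-similar trees is reviewed in \cite{survey}. She noted that the entropy rate peaks at $R=4$ while real rivers have other exponents, and, following \cite{tejedor}, pointed to local feasibility constraints as a possible reason.

Here we study the constraint that the tree can be drawn in the square lattice, without crossings and with edges of length at most $L$. We determine how much this knowledge can improve the entropy rate of \cite{chun}. The improvement is a negative power of $L$ when $R<4$, and is smaller than every power of $L$ when $R\ge4$. Our bounds match for every $R\neq4$: up to a constant factor for $R<4$, and up to a constant factor in the exponent for $R>4$. A change of behavior at $4$ is suggested by the dimension $\log R/\log(R/2)$ of the critical Tokunaga trees of Kovchegov and Zaliapin \cite{kz}. The dimension does not, however, provide drawings, and for fixed $L$ only an exponentially small fraction of the trees has one.

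We therefore need drawings whose edge lengths do not grow with the tree. A binary tree with $n$ vertices has a crossing-free lattice drawing of linear area \cite{valiant,dlt}, and Ruzzo and Snyder \cite{rs} achieved this with edges of length $O(\sqrt n/\log n)$. Bounds that adapt to the given graph are known when crossings are allowed, at the price of factors that are powers of $\log n$ \cite{vempala} or of a lattice of higher dimension \cite{kl}. We prove a bound in terms of volume growth alone, for crossing-free drawings in the plane that preserve the left-right order. To our knowledge, neither this bound nor the entropy estimates were known.

Section \ref{sec:prelim} fixes the notation. The drawing theorem is stated in Section \ref{sec:draw} and the entropy estimates in Section \ref{sec:entropy}. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Planted plane trees}

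All trees are finite, plane and planted, so the root has one child, called the \emph{first vertex}. The edge at the root is the \emph{stem}, and trees grow upwards. A tree is \emph{binary} if every non-root vertex has zero or two children. We also use subdivisions of binary trees. We write $|T|$ for the number of non-root vertices and $|v|$ for the depth of $v$. A vertex counts as its own descendant. The \emph{growth function} of $T$ is
\[
V_T(r)=\max_v\#\{u:\ u\text{ is a descendant of }v,\ |u|-|v|\le r\}.
\]
Logarithms are to base $2$.

\subsection{Horton-Strahler ordering}

In a binary tree, leaves have order $1$. A vertex whose children have orders $i$ and $j$ has order $\max(i,j)$ if $i\ne j$, and $i+1$ if $i=j$. An edge has the order of its upper end. A \emph{branch} is a maximal path of non-root vertices of equal order, with their parental edges, and $N_i$ is the number of branches of order $i$. The branch of the first vertex is the \emph{main branch}, and its order $K$ is the order of the tree. A sequence $N_1,\dots,N_K$ occurs exactly when it is \emph{admissible}, that is, $N_i\ge2N_{i+1}$ and $N_K=1$. \emph{Pruning} deletes the leaves and then suppresses the non-root vertices with one child. It lowers the orders of the remaining vertices by one.

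Fix $R>2$ and $\alpha\in(1,R)$. As in \cite{chun}, $\mathscr T_{K,R}$ consists of the binary trees of order $K$ with $|N_i-R^{K-i}|<\alpha^{K-i}$ for all $i$. They have $N=(2+o(1))R^{K-1}$ vertices, and Theorem 1 of \cite{chun} states that
\begin{equation}\label{eq:H}
\lim_{K\to\infty}\frac{\log|\mathscr T_{K,R}|}{2R^{K-1}}=\HH(R)=1-\frac{1-H(2/R)}{2-2/R},
\end{equation}
where $H$ is the binary entropy function.

\subsection{Lattice drawings}

An \emph{$L$-drawing} of a tree maps the vertices to distinct points of $\mathbb Z^2$ and the edges to self-avoiding lattice paths of length at most $L$ between the images of their ends. Two paths may meet only at the image of a common end, and the cyclic order of the edges at every vertex must be preserved. We denote by $\mathscr T^L_{K,R}$ the set of trees in $\mathscr T_{K,R}$ that have an $L$-drawing.

\section{Lattice drawings of trees with given growth}\label{sec:draw}

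Counting lattice points shows that a tree with an $L$-drawing satisfies $V_T(r)\le(2Lr+1)^2$. Our first result is close to a converse.

\begin{thm}\label{thm:draw}
There is an absolute constant $C$ such that every subdivision $T$ of a binary tree has an $L$-drawing with
\[
L\le C\Bigg(\sum_{j\ge1}\bigg(\frac{V_T(2^j)}{4^j}\bigg)^{1/6}\Bigg)^{6}.
\]
\end{thm}

The proof is in Section \ref{app:draw}.

\subsubsection*{Example}
If $V_T(r)\le Ar^d$ for all $r\ge1$, where $d<2$, then the series is dominated by a geometric one and $L\le C_dA$. If $V_T(r)\le Ar^2/\log^7(2r)$ for all $r\ge1$, then $L=O(A)$. Neither bound involves the size of $T$.

\section{Entropy rates for the space $\mathscr T^L_{K,R}$}\label{sec:entropy}

Let $\underline\Delta_L(R)$ and $\overline\Delta_L(R)$ be the lower and upper limits, as $K\to\infty$, of
\[
\HH(R)-\frac{\log|\mathscr T^L_{K,R}|}{2R^{K-1}}.
\]
They measure the number of bits per vertex saved by knowing that the tree has an $L$-drawing.

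\begin{thm}\label{thm:main}
For every $R>2$ there is a constant $C=C(R)$ such that the following holds for all $\alpha\in(1,R)$, all $L\ge C$, and both $\Delta=\underline\Delta_L(R)$ and $\Delta=\overline\Delta_L(R)$.
\begin{enumerate}
\item If $R<4$, then
\[
C^{-1}L^{-\gamma}\le\Delta\le CL^{-\gamma},\qquad\text{where }\gamma=\frac{2\log R}{\log(4/R)}.
\]
\item If $R>4$, then $\ 2^{-CL\log^2L}\le\Delta\le2^{-(L\log^2L)/C}$.
\item If $R=4$, then $\ 2^{-CL\log^2L}\le\Delta\le2^{-L^{1/4}/C}$.
\end{enumerate}
\end{thm}

The proof is in Sections \ref{app:tok}--\ref{app:upper}. The lower bounds on $\Delta$ say that the rate \eqref{eq:H} can always be improved for lattice trees. The upper bounds limit the improvement, since every injective binary code for $\mathscr T^L_{K,R}$ has a word of length at least $(\HH(R)-\overline\Delta_L(R)-o(1))N$.

The two regimes come from different obstructions. For $R<4$, an ordinary subtree with about $L^{\gamma}$ vertices needs more area than its edges can reach. For $R>4$, the loss is caused by rare subtrees in which about $L\log L$ channels start close together and cannot all leave a small square.

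The theorem also shows that, for large $L$, this constraint hardly moves the exponent of maximal entropy.

\begin{cor}\label{cor}
There is an absolute constant $C$ such that, if $L\ge C$, $R>2$ and
\[
\HH(R)-\underline\Delta_L(R)\ge\HH(4)-\overline\Delta_L(4),
\]
then $|R-4|\le2^{-L^{1/4}/C}$.
\end{cor}

The proof is in Section \ref{app:cor}.

\section{Conclusion}

We measured the entropy that Horton self-similar trees lose when they are drawn in the lattice. The exponents $4.51$ and $4.69$, quoted in \cite{chun} for the Amazon and the Mississippi, lie in the range where the loss decays faster than exponentially in $L$. Our estimates concern large $L$ and say nothing about very tight constraints such as $L=1$. We have not determined the order of the loss at $R=4$, and we do not know whether $V_T(r)=O(r^2)$ is enough for a drawing with bounded edges.

\section{Appendix}

\subsection{Auxiliary Lemmas}

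We use the following theorem of B\'ar\'any and Grinberg.

\begin{lem}[\cite{bg}]\label{lem:bg}
Let $A_1,\dots,A_n$ be subsets of the unit ball of a norm on $\mathbb R^D$, each containing $0$ in its convex hull. Then there are $x_i\in A_i$ with $\|x_1+\dots+x_p\|\le2D$ for all $p\le n$.
\end{lem}

\begin{lem}\label{lem:sub}
Let $\theta\in(0,1)$ and $\kappa\in(0,1]$, and take a binary tree with $n$ leaves. For a vertex $u$ with two children, let $s(u)$ be the smaller of the numbers of leaves in their two subtrees. Insert $\lfloor\kappa s(u)^\theta\rfloor$ new vertices into each of the two edges above $u$. Then at most $C_\theta\kappa n$ vertices are inserted, and the new tree satisfies $V(r)\le C_{\theta,\kappa}r^{1/\theta}$ for $r\ge1$.
\end{lem}

\begin{proof}
The vertices with at least $x$ descendant leaves form a subtree with at most $n/x$ terminal vertices. Its branching vertices are those with $s(u)\ge x$. Hence $\sum_us(u)^\theta\le\sum_{i\ge0}2^{(i+1)\theta}2^{-i}n$, which gives the first claim.

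From any vertex of the new tree, walk upwards for $\lfloor r\rfloor$ steps or until a leaf, always choosing a side with the most leaves. Let $u_1,\dots,u_p$ be the branching vertices met. The distance from $u_i$ to $u_{i+1}$ is at least $\kappa s(u_i)^\theta$, so $\sum_{i<p}s(u_i)\le(r/\kappa)^{1/\theta}$. By the first claim, the side not taken at $u_i$ has $O(s(u_i))$ vertices. At $u_p$, either $s(u_p)=1$, or both original children are out of reach and the side not taken contributes at most $r$ vertices. Summing gives the second claim.
\end{proof}

\begin{lem}\label{lem:skel}
If $N_1,\dots,N_J$ is admissible and $N_1\ge(2+\beta)N_2$ with $\beta>0$, then some binary tree $S$ with these Horton-Strahler numbers has $V_S(r)\le C_\beta r^{3/2}$ for $r\ge1$.
\end{lem}

\begin{proof}
Take any tree with numbers $N_2,\dots,N_J$. Apply Lemma \ref{lem:sub} with $\theta=2/3$ and with $\kappa$ so small that at most $\beta N_2$ vertices are inserted. Insert more vertices into the stem, to a total of $N_1-2N_2$; this adds $O(r)$ to $V(r)$. Finally, attach one leaf to every inserted vertex and two leaves to every old leaf; this at most triples $V(r)$.
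\end{proof}

\subsection{Proof of Theorem \ref{thm:draw}}\label{app:draw}

In this section $C$ denotes absolute constants, $n$ is the number of vertices of $T$, and
\[
\delta_j=4^{-j}V_T(2^j),\qquad\Lambda=\sum_{j\ge1}\delta_j^{1/6}.
\]
Note that $\Lambda^6\ge1/4$. Vertices are listed in preorder, that is, in the order in which a left-first depth-first search discovers them. Intervals and total variation refer to this order.

We first choose vertical coordinates. Spreading out a tree by perturbing the depths is an idea from Gupta's bandwidth algorithm \cite{gupta}. We choose the perturbations by vector balancing, which avoids any dependence on $n$.

\begin{lem}\label{lem:height}
There is a real function $y$ on the vertices, increasing by an amount in $[\frac12,\frac32]$ from parent to child, with the following property. Let $I$ be the interval of descendants of a vertex $z$, and let $1\le\ell\le3n$. If $f:I\to\mathbb R$ has total variation at most $\ell$ and $|f-y(z)|\le\ell+2$, then
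\[
\#\{v\in I:\ |f(v)-y(v)|\le2\}\le C\Lambda^6\ell.
\]
\end{lem}

\begin{proof}
Put $a_j=(8\Lambda)^{-1}\max_{i\ge1}2^{-|i-j|}\delta_i^{1/6}$. Then
\begin{equation}\label{eq:a}
\sum_ja_j\le\frac12,\qquad\frac12\le\frac{a_{j+1}}{a_j}\le2,\qquad\sum_ja_j^{-5}\delta_j\le C\Lambda^6.
\end{equation}

\emph{Step 1: perturbations.} Delete the parental edges of all vertices whose depth is an odd multiple of $2^{j-1}$. Call the components \emph{$j$-clusters} and their lowest vertices \emph{bases}. A $j$-cluster has at most $V_T(2^j)$ vertices. Let $\tau_j(t)$ be the distance from $t$ to the odd multiples of $2^{j-1}$, and put $b_j(v)=a_j\tau_j(|v|)$. Since $\tau_j+\tau_{j+1}\ge2^{j-1}$,
\begin{equation}\label{eq:b}
\max\big(b_j(v),b_{j+1}(v)\big)\ge a_j2^{j-3}.
\end{equation}
Fix $J$ with $2^J>3n$. Set $y_{J+1}(v)=|v|$ and, for $j=J,\dots,1$,
\[
y_j(v)=y_{j+1}(v)+\xi_Bb_j(v),
\]
where $B$ is the $j$-cluster of $v$ and $\xi_B\in[-1,1]$ will be chosen in Step 3. The added term changes by at most $a_j$ along every edge, because $b_j$ vanishes at the upper end of a deleted edge. So every $y_j$ increases by an amount in $[\frac12,\frac32]$ from parent to child. We take $y=y_1$ and note that $|y-y_j|\le2^j$.

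\emph{Step 2: test functions.} Put $r_j=a_j^22^j$. Consider bounded even functions $w\ge0$ that have compact support and are nonincreasing on $[0,\infty)$. The operators
\[
\mathsf W_jw(x)=w\big(\max(|x|-r_j,0)\big),\qquad
\mathsf A_{j,v}w(x)=\frac12\int_{-1}^1w\big(x-\xi b_j(v)\big)\,d\xi
\]
preserve this class, and
\begin{equation}\label{eq:widen}
w(x)\le\mathsf W_jw(x')\quad\text{whenever }|x-x'|\le r_j.
\end{equation}
Define $w_{1,v}=\mathbf 1_{[-2,2]}$ and $w_{j+1,v}=\mathsf W_j\mathsf A_{j,v}\mathsf W_jw_{j,v}$. As $j$ grows, the supremum does not increase and the integral does not decrease. Moreover,
\[
2b_j(v)\|w_{j+1,v}\|_\infty\le\|w_{j+1,v}\|_1\le\|w_{j,v}\|_1+4r_j\|w_{j,v}\|_\infty .
\]
The left inequality and \eqref{eq:b} give $\|w_{j,v}\|_\infty\le C\|w_{j,v}\|_1/(a_j2^j)$ for $j\ge3$, and this bound is trivial for $j\le2$. The right inequality then gives $\|w_{j+1,v}\|_1\le(1+Ca_j)\|w_{j,v}\|_1$. By \eqref{eq:a}, the integrals are bounded, and so
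\begin{equation}\label{eq:w}
\|w_{j,v}\|_\infty\le\frac{C}{a_j2^j}.
\end{equation}
Also, $w_{j,v}$ and $\mathsf W_jw_{j,v}$ vanish outside $[-C2^j,C2^j]$.

\emph{Step 3: balancing.} Given $y_{j+1}$, we choose the $\xi_B$ so that, for every interval $I'$ and every $h\in r_j\mathbb Z$,
\begin{equation}\label{eq:bal}
\sum_{v\in I'}\mathsf W_jw_{j,v}\big(h-y_j(v)\big)\le\sum_{v\in I'}\mathsf A_{j,v}\mathsf W_jw_{j,v}\big(h-y_{j+1}(v)\big)+C2^j\delta_ja_j^{-3}.
\end{equation}
Put a $j$-cluster in class $q\in\mathbb Z$ if the value of $y_{j+1}$ at its base lies in $[q2^{j-2},(q+1)2^{j-2})$. If one base is a proper ancestor of another, their depths differ by at least $2^{j-1}$, so their classes differ. Hence the clusters of one class lie in disjoint intervals. In particular they are linearly ordered, and $I'$ contains a consecutive run of them and meets at most two others.

For a cluster $B$ of class $q$ and $\xi\in[-1,1]$, consider the vector
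\[
F_B(\xi)=\Big(\sum_{v\in B}\mathsf W_jw_{j,v}\big(h-y_{j+1}(v)-\xi b_j(v)\big)\Big)_{h\in r_j\mathbb Z}.
\]
Its coordinates vanish unless $|h-q2^{j-2}|\le C2^j$. Thus a class uses at most $Ca_j^{-2}$ coordinates, and each coordinate is used by at most $C$ classes. By \eqref{eq:w}, all coordinates lie in $[0,C2^j\delta_j/a_j]$. The mean $\bar F_B$ of $F_B$ over $[-1,1]$ lies in the convex hull of its values. In each class, apply Lemma \ref{lem:bg} with the maximum norm to the sets $\{F_B(\xi)-\bar F_B:|\xi|\le1\}$. We obtain numbers $\xi_B$ for which the sum of $F_B(\xi_B)-\bar F_B$ over any consecutive run has norm at most $C2^j\delta_ja_j^{-3}$. The two remaining clusters contribute at most $C2^j\delta_j/a_j$. This proves \eqref{eq:bal}.

\emph{Step 4: summing over scales.} Let $I,f,\ell$ be as in the statement, and put
\[
G_j=\sum_{v\in I}w_{j,v}\big(f(v)-y_j(v)\big).
\]
We must bound $G_1$. Choose $p\le J$ with $2^{p-1}\le\ell<2^p$. For $j<p$, split $I$ into intervals, starting a new one whenever $f$ differs by more than $r_j/2$ from its value at the start of the current one. There are at most $1+2\ell/r_j\le3\ell/r_j$ intervals, and on each of them $|f-h|\le r_j$ for some $h\in r_j\mathbb Z$. Applying \eqref{eq:widen}, \eqref{eq:bal} and again \eqref{eq:widen} on each interval gives
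\[
G_j\le G_{j+1}+C\ell\delta_ja_j^{-5}.
\]
A vertex $v$ that contributes to $G_p$ has $y(v)-y(z)\le C2^p$. It is therefore within $2^{p+p_0}$ generations of $z$, for an absolute integer $p_0$. By \eqref{eq:w} and \eqref{eq:a}, $G_p\le C\ell\delta_{p+p_0}/a_{p+p_0}$. Now \eqref{eq:a} gives $G_1\le C\Lambda^6\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:draw}]
Give $v$ the level $Y(v)=\lfloor2y(v)\rfloor$. Every edge climbs one, two or three levels. Subdivide the edges to get a tree $T'$ in which every edge climbs one level. For a new vertex $z$ let $\pi(z)$ be the upper end of the edge of $T$ that contains it, and let $\pi(z)=z$ for the old vertices. The map $\pi$ is monotone in preorder and at most three-to-one, and $|Y(z)/2-y(\pi(z))|\le2$.

\emph{Horizontal coordinates.} As is usual for layered drawings \cite{sr}, we solve a system of linear inequalities. We want integers $x(z)$ that increase strictly from left to right in each level and differ by at most an integer $s$ across each edge of $T'$. Form a directed graph with a \emph{right arc} of weight $1$ from each vertex to the next vertex of its level, and \emph{tree arcs} of weight $-s$ in both directions along each edge. If no simple directed cycle has positive weight, we can let $x(z)$ be the largest weight of a walk ending at $z$.

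Consider a simple cycle with $m\ge1$ right arcs and $\ell$ tree arcs, so that $1\le\ell\le3n$. Let $z$ be a vertex of the cycle of lowest level. Along the cycle, the ancestor of the current vertex at level $Y(z)$ never moves left, so it is always $z$. Thus the cycle consists of descendants of $z$. We read it starting from $z$.

We claim that the cycle never goes from the right child of a vertex $u\ne z$, through $u$, to the left child. Suppose that it does, and let $D$ be the set of proper descendants of $u$. Since $u$ is visited only once, all other entries to and exits from $D$ use right arcs. So the cycle contains two disjoint paths inside $D$. The first joins a vertex that is leftmost in its level of $D$ to the right child of $u$. The second joins the left child of $u$ to a vertex that is rightmost in its level of $D$. Draw the levels of $D$ in order on horizontal lines and the arcs as segments; this creates no crossings. Extend the first path by a leftward ray at its start and a downward ray at its end. Extend the second by a downward ray at its start and a rightward ray at its end. The two curves are disjoint, but their ends alternate at infinity. This contradicts the Jordan curve theorem and proves the claim.

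By the claim, the tree path between two consecutive right arcs ends at an ancestor of its starting point, at a descendant of it, or to the right of it. In each case the head of the second right arc comes after the head of the first in preorder. So the heads $z_1,\dots,z_m$ increase in preorder. Keep at least $m/3$ of them, with distinct images under $\pi$. Put $f(\pi(z_i))=Y(z_i)/2$ for these, and extend $f$ as a step function to the descendants of $\pi(z)$. Its variation is at most $\ell/2$, and $|f-y(\pi(z))|\le\ell/2+2$. Lemma \ref{lem:height} gives $m\le C\Lambda^6\ell$. Hence $x$ exists for $s=\lceil C\Lambda^6\rceil$.

\emph{Routing.} Place $z$ at $(8x(z),(8s+6)Y(z))$. For an edge from $z$ to a child $z'$, let $o=4$ if $z'$ is the right one of two children, and $o=0$ otherwise. Go $o$ steps right and one step up. Over the next $8s+4$ rows, let $g$ be the linear function of the row that runs from $8x(z)+o$ to $8x(z')$. Its slope is at most $1$ in absolute value. Enter each of these rows by a step up, and move to abscissa $\lfloor g\rfloor$ by at most one horizontal step. Finish with one more step up.

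Between two levels, the path stays at horizontal distance less than $2$ from $g$. The functions $g$ of two edges between the same levels are in the same order, and at least $4$ apart, at both ends. They are therefore at least $4$ apart throughout. So the paths meet only at common ends. The cyclic orders are preserved, and each edge of $T$ has length $O(s)=O(\Lambda^6)$.
\end{proof}

\subsection{Critical Tokunaga trees}\label{app:tok}

From now on $c=R/2$, and constants may depend on $R$. Counts of vertices exclude the root. Let $G$ be geometric, with $\PP(G=g)=c^{-1}(1-1/c)^g$ for $g\ge0$. A \emph{growth step} inserts an independent copy of $G$ new vertices into every edge, attaches a leaf to each of them on a uniformly random side, and attaches two leaves to every old leaf. Pruning undoes this step. Let $X_K$ be the result of $K-1$ growth steps applied to a single edge. This is the plane version of the critical Tokunaga tree of order $K$ \cite{kz}; constructions by repeated replacement of edges appear in \cite{vg}. For a tree $T$ of order $K$,
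\begin{equation}\label{eq:P}
\PP(X_K=T)=\prod_{i=1}^{K-1}c^{-(2N_{i+1}-1)}\Big(\frac{c-1}{2c}\Big)^{N_i-2N_{i+1}}.
\end{equation}
It follows from \eqref{eq:H} that
\begin{equation}\label{eq:h}
2\log c+(R-2)\log\frac{2c}{c-1}=2(R-1)\HH(R).
\end{equation}

We also use the description of $X_K$ as a branching process \cite{kz}. A vertex of order $j\ge2$ has two children of order $j-1$ with probability $c^{1-j}$. For each $i<j$, it has children of orders $j$ and $i$, in random left-right order, with probability $(c-1)c^{-i}$. Multiplying these probabilities over a tree gives \eqref{eq:P} again. In particular, the subtree at a vertex of order $j$ is a copy of $X_j$.

Let $n_k=1,n_{k-1},\dots,n_1$ be the successive generations of a Galton-Watson process with offspring $\zeta=2+G+G'$, where $G'$ is an independent copy of $G$. We have $\E\zeta=R$ and $\ln\E e^{x\zeta}\le Rx(1+Cx)$ for small $x\ge0$. Iterating this bound $k-i$ times from $x=sR^{i-k}$ gives
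\begin{equation}\label{eq:gw}
\E\exp(sR^{i-k}n_i)\le e^{2s}\qquad(0\le s\le s_0),
\end{equation}
where $s_0>0$ is small enough that $\prod_{l\ge0}(1+2Cs_0R^{-l})\le2$. In $X_k$, the number $N_i$ is $2N_{i+1}$ plus a sum of $2N_{i+1}-1$ independent copies of $G$. So $N_i$ is stochastically dominated by $n_i$. Also $\E N_i-\frac12\ge R(\E N_{i+1}-\frac12)$, whence $\E|X_k|\ge R^{k-1}/2$.

Let $Y_{k,m}$ be the number of vertices of order at least $m$ in $X_k$. For $m\le k$, given $N_m$, it is a sum of $2N_m-1$ independent geometric variables on $\{1,2,\dots\}$ with mean $c^{m-1}$. Such a variable $\Gamma$ satisfies $\ln\E e^{x\Gamma}\le Cxc^{m-1}$ when $xc^{m-1}\ge0$ is small. After decreasing $s_0$, we get from \eqref{eq:gw} that
\begin{equation}\label{eq:Y}
\E\exp\big(s2^mR^{-k}Y_{k,m}\big)\le1+Cs\qquad(0\le s\le s_0).
\end{equation}
In particular, $\E Y_{k,m}\le C2^{-m}R^k$ and $\E|X_k|^2\le CR^{2k}$.

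Let $D_i(v,t)$ be the set of descendants $u$ of $v$ such that the path from $v$ to $u$, ends included, has at most $t$ vertices of order at least $i$. Put $t_i=\lfloor c^i\rfloor+1$.

\begin{lem}\label{lem:mass}
For every $\eta>0$ there is $A=A(\eta,R)$ such that, for any $1\le m\le k$, the following holds with probability at least $1-\eta$. For all non-root vertices $v$ of $X_k$ and all $m\le i\le k$, the set $D_i(v,t_i)$ has at most $A(k-i+1)2^{-m}R^i$ vertices of order at least $m$.
\end{lem}

\begin{proof}
Fix $i$ and put $\lambda=\varepsilon2^mR^{-i}\le\varepsilon c^{-i}$, where $\varepsilon>0$ is small. For $l<i$ put $U_l=\E\exp(\lambda Y_{l,m})$, with $U_l=1$ for $l<m$. By \eqref{eq:Y}, $U_l\le1+C\varepsilon R^{l-i}$. Let $u_t$ be the supremum over $j\ge i$ of $\E e^{\lambda M}$, where $M$ counts the vertices of order at least $m$ in $D_i(v,t)$ and $v$ is the first vertex of $X_j$. Then $u_0=1$. Conditioning on the orders of the children of $v$ gives
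\[
u_{t+1}\le e^\lambda\Big(u_t\sum_{l=1}^{i-1}(c-1)c^{-l}U_l+c^{1-i}u_t^2U_{i-1}^2\Big).
\]
The sum is at most $1-c^{1-i}+C\varepsilon c^{-i}$. Hence $u_{t+1}\le u_t+Cc^{-i}(u_t-1+\varepsilon)$ as long as $u_t\le2$. For small $\varepsilon=\varepsilon(R)$, induction gives $u_t-1+\varepsilon\le\varepsilon(1+Cc^{-i})^t\le1$ for all $t\le2t_i$.

Call a vertex $v$ of order at least $i$ \emph{crowded} if $D_i(v,2t_i)$ has more than $x2^{-m}R^i$ vertices of order at least $m$. Given the order of $v$, this has probability at most $2e^{-\varepsilon x}$. So the expected number of crowded vertices is at most $C2^{-i}R^ke^{-\varepsilon x}$.

Suppose that some $D_i(v,t_i)$ has more than $x2^{-m}R^i$ vertices of order at least $m$. Passing to the nearest ancestor of order at least $i$, we may assume that $v$ has such an order. Then all non-root ancestors of $v$ within distance $t_i$ are crowded. So the first vertex is crowded, or at least $t_i$ vertices are. By Markov's inequality, this has probability at most $CR^{k-i}e^{-\varepsilon x}$. Take $x=A(k-i+1)$ with $A$ large and sum over $i$.
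\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}\label{app:lower}

Suppose that, with probability at least $p$, the tree $X_k$ has no $L$-drawing. In $X_K$, $K>k$, reveal the vertices of order greater than $k$ and the orders of their children. This determines $N_k$, and the $N_k$ maximal subtrees of order $k$ are independent copies of $X_k$. Therefore
\[
\PP(X_K\in\mathscr T^L_{K,R})\le(1-p)^{R^{K-k}-\alpha^{K-k}}.
\]
By \eqref{eq:P} and \eqref{eq:h}, each tree of $\mathscr T_{K,R}$ has probability $2^{-2R^{K-1}\HH(R)+O(\alpha^K)}$. Dividing, we obtain
\begin{equation}\label{eq:low}
\underline\Delta_L(R)\ge\tfrac12\,pR^{1-k}.
\end{equation}

\emph{Lack of area.} Let $R<4$. The sum of the depths in a tree equals the sum of the numbers of descendants of its non-root vertices. So in $X_k$,
\[
\E\sum_v|v|\le\sum_{j\le k}\E Y_{k,j}\,\E|X_j|\le CR^kc^k.
\]
By the Paley-Zygmund inequality, $|X_k|\ge R^{k-1}/4$ with probability at least $2p$, where $p=p(R)>0$. By Markov's inequality, with probability at least $p$ there are $R^{k-1}/8$ or more vertices of depth at most $Cc^k$. An $L$-drawing has only $O(L^2c^{2k})$ lattice points available for them. So on this event no $L$-drawing exists if $(4/R)^k>C'L^2$, for a suitable constant $C'$. With the least such $k$, \eqref{eq:low} gives $\underline\Delta_L(R)\ge L^{-\gamma}/C$.

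\emph{Lack of perimeter.} Let $R>2$ be arbitrary. Let $q$ be the least positive integer with $2^q>8L(q+1)$, and put $\rho=L(q+1)$. Let $m$ be least with $2^{m-1}>(2\rho+1)^2$, and put $k=q+m$. Then $2^q=O(L\log L)$ and $k=O(\log L)$. With probability at least $c^{-k2^q}$, every vertex of $X_k$ of depth $1,\dots,q$ has two children of equal order. There are then $2^q$ vertices of order $m$ at depth $q+1$.

In an $L$-drawing with the root at the origin, these vertices lie in $[-\rho,\rho]^2$. Each has at least $2^{m-1}$ descendants, so the drawing of its descendants leaves the square and uses one of its $8\rho$ boundary points. These drawings are disjoint and $2^q>8\rho$, a contradiction. Now \eqref{eq:low} gives $\underline\Delta_L(R)\ge2^{-CL\log^2L}$. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}\label{app:upper}

We build many drawable trees out of pieces of a fixed order $k$. For a large integer $L$, put
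\[
k=\begin{cases}\lfloor2\log L/\log(4/R)\rfloor,&R<4,\\ \lfloor L^{1/4}\rfloor,&R=4,\\ \lfloor L\log^2L\rfloor,&R>4,\end{cases}
\qquad\qquad r_*=Lc^k.
\]
It suffices to find a constant $C=C(R)$ such that
\begin{equation}\label{eq:goal}
\overline\Delta_{CL}(R)\le CR^{-k}.
\end{equation}
The upper bounds of the theorem then follow on replacing $L$ by $\lfloor L/C\rfloor$.

\begin{lem}\label{lem:good}
For every $\eta>0$ there is $B=B(\eta,R)$ with the following property. For each $L\ge B$ there is a nonrandom function $\psi$ on $[1,r_*]$ with $\sum_{2\le2^j\le r_*}\psi(2^j)^{1/6}\le B$ such that, with probability at least $1-\eta$:
\begin{enumerate}
\item the main branch of $X_k$ has at least $c^k/B$ edges;
\item the edges of $X_k$ can be replaced by paths of length at most $L$, and exactly $L$ on the main branch, so that the resulting tree $X^*$ satisfies $|X^*|\le Br_*^2$ and $V_{X^*}(r)\le r^2\psi(r)$ for $1\le r\le r_*$.
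\end{enumerate}
\end{lem}

\begin{proof}
Constants in this proof may depend on $\eta$. The length of the main branch is geometric with mean $c^{k-1}$, so 1) fails with probability at most $c/B$. For 2), let
\[
m=\lfloor\log L\rfloor\ \ (R<4),\qquad m=\big\lfloor\tfrac34\log L\big\rfloor\ \ (R=4),\qquad m=\Big\lfloor\frac{\log L}{4\log R}\Big\rfloor\ \ (R>4).
\]
Fix $\theta$ with $\log R<1/\theta<2$ if $R<4$, and let $1/\theta=9/5$ otherwise. In all cases $1\le m\le k$ for large $L$, $2^m\le L$, and $kR^m=o(L^{1/\theta})$. Call vertices and edges of order at least $m$ \emph{heavy}, and the others \emph{light}. Outside an event of probability $\eta/4$, the conclusion of Lemma \ref{lem:mass} holds both for this $m$ and with $1$ in place of $m$. We assume both.

Each maximal light subtree lies in some $D_m(v,t_m)$, so it has at most $CkR^m\le L^{1/\theta}$ vertices. Subdivide it by Lemma \ref{lem:sub} with $\kappa=1/2$; its edges get lengths at most $L$. Give every heavy edge length $L$. This defines $X^*$, and $|X^*|\le LY_{k,m}+C|X_k|$. The right side has mean at most $CL2^{-m}R^k$, which is $O(r_*^2)$ in all three cases because $R/c^2=4/R$. Markov's inequality gives the bound on $|X^*|$.

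Write $V=V_{X^*}$. Going upwards a distance $r\le L$ from any vertex, one reaches at most three heavy vertices. So Lemma \ref{lem:sub} gives
\begin{equation}\label{eq:small}
V(r)/r^2\le Cr^{1/\theta-2}\qquad(1\le r\le L).
\end{equation}
Now let $r=Lt$ with $1\le t\le c^k$. For a heavy vertex $v$, consider the number of its heavy descendants within $t$ generations in $X_k$, and the total size of the light subtrees attached to these descendants. Let $M(t)$ and $W(t)$ be the maxima of these two quantities over $v$. Then
\begin{equation}\label{eq:MW}
V(Lt)\le C\big(LM(t)+W(t)\big).
\end{equation}
If $t\le c^i$, these heavy descendants lie in $D_i(v,t_i)$. If also $i\ge m$, so do the light subtrees. With $d=\log R/\log c$, Lemma \ref{lem:mass} therefore gives
\begin{gather}
M(t)\le Ckt^d,\qquad W(t)\le Ck(t^d+R^m),\label{eq:crude}\\
V(Lt)\le C(k-i+1)L2^{-m}R^i\qquad(m\le i\le k,\ t\le c^i).\label{eq:fine}
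\end{gather}
We take for $\psi$ the bounds on $V(r)/r^2$ in \eqref{eq:small} and below. It remains to check that their sixth roots have a bounded sum over dyadic $r$. For \eqref{eq:small} the sum is geometric.

\emph{Case $R<4$.} Here $L2^{-m}\le2$. For $t\le c^m$, \eqref{eq:fine} gives $V(r)\le CkR^m\le Cr^{1/\theta}$, so \eqref{eq:small} extends to this range. For $c^{i-1}<t\le c^i$ with $m<i\le k$, it gives
\[
V(r)/r^2\le C(k-i+1)(4/R)^iL^{-2}\le C(k-i+1)(R/4)^{k-i}.
\]
Each $i$ accounts for $O(1)$ dyadic values of $r$, so the sum is bounded.

\emph{Case $R=4$.} Here $c=d=2$. For the $O(\log L)$ dyadic values with $t\le2^m$, \eqref{eq:MW} and \eqref{eq:crude} give $V(r)/r^2\le C(k/L+k4^m/L^2)\le CL^{-1/4}$. For the remaining $O(k)$ values, \eqref{eq:fine} gives $V(r)/r^2\le Ck2^{-m}/L\le CL^{-3/2}$. The sum is at most $CL^{-1/24}\log L+CkL^{-1/4}=O(1)$.

\emph{Case $R>4$.} Here $d<2$, and \eqref{eq:crude} gives $W(t)/r^2\le Ct^{d-2}$. We need a better bound on $M(t)$ for $t\le t_*=c^{m/2}$. Explore the heavy descendants of a heavy vertex within $t_*$ generations one at a time, parents first. Each has two heavy children with conditional probability at most $c^{1-m}$; call such a vertex a fork. Up to the discovery of the $b$th fork, the explored vertices lie on at most $b$ upward paths, so there are at most $2bt_*$ of them. For large $L$, the probability of finding $b$ forks is thus at most
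\[
\binom{\lfloor2bt_*\rfloor}{b}c^{(1-m)b}\le(2et_*c^{1-m})^b\le c^{-mb/4}.
\]
This is at most $R^{-2k}$ for some $b=O(k/m)=O(L\log L)$. Since $\E|X_k|\le CR^k$, with probability $1-o(1)$ every heavy vertex has fewer than $b$ such forks. Then $M(t)\le2bt$ for $t\le t_*$. Using also $M(t)\le2^{t+1}$ and \eqref{eq:crude}, we get
\[
\frac{LM(t)}{r^2}\le\begin{cases}2^{t+1}/L,&1\le t\le\log L,\\ C(\log L)/t,&\log L<t\le t_*,\\ Ct^{d-2}\log^2L\le Ct^{(d-2)/2},&t_*<t\le c^k.\end{cases}
\]
The last line uses that $t_*$ grows like a positive power of $L$. In each of the three ranges the sum is bounded by a geometric series.
\end{proof}

Call a tree of order $k$ \emph{good} if it has properties 1) and 2). There are finitely many good trees. Discarding the other trees changes the mean Horton-Strahler numbers, so we next restore them exactly.

The \emph{corridor} of a tree of order $k$ is what remains after deleting the two subtrees of order $k-1$ at the top of its main branch. A \emph{block} $\omega$ is a pair consisting of a corridor and a tree of order $k$. It is good if the tree is good and the corridor is that of some good tree. Let $n_i(\omega)$ be the number of branches of order $i$ in the block, not counting the main branch of the corridor.

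Let $P$ be the law of the block formed from two independent copies of $X_k$. Equivalently, we apply $k-1$ growth steps to one internal edge and one leaf edge. At every stage there are twice as many edges as leaves. So under $P$ the $n_i$ form the Galton-Watson process of Section \ref{app:tok}, and
\begin{equation}\label{eq:block}
P(\omega)=\prod_{i=1}^{k-1}c^{-2n_{i+1}}\Big(\frac{c-1}{2c}\Big)^{n_i-2n_{i+1}}.
\end{equation}

\begin{lem}\label{lem:tilt}
If $\eta=\eta(R)$ in Lemma \ref{lem:good} is small enough, there is a probability distribution $Q$ on good blocks with $\E_Qn_i=R^{k-i}$ for all $i\le k$ and with entropy
\[
H(Q)\ge2\HH(R)(R^{k-1}-1)+\log\eta.
\]
\end{lem}

\begin{proof}
We use exponential tilting, as in Csisz\'ar's $I$-projection \cite{csiszar}. Let $\sigma^2$ be the variance of $\zeta$. Under $P$, the variables
\[
Z_i=\frac{n_i-Rn_{i+1}}{\sigma R^{(k-i-1)/2}},\qquad i=k-1,\dots,1,
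\]
are martingale differences with $\E Z_i^2=1$. By \eqref{eq:gw}, $\E Z_i^4\le CR^{-2(k-i-1)}\E n_{i+1}^2\le C$. For a unit vector $\lambda\in\mathbb R^{k-1}$, the variable $F=\lambda\cdot Z$ has mean $0$ and variance $1$. Burkholder's inequality gives $\E F^4\le C\,\E(\sum_i\lambda_i^2Z_i^2)^2\le C_1$, with $C_1$ independent of $k$. H\"older's inequality gives $\E|F|\ge C_1^{-1/2}$, while $\E|F|=2\E\max(F,0)\le2P(F>0)^{1/2}$. Hence $P(F>0)\ge3\eta$ with $\eta=1/(12C_1)$.

A block is good with probability at least $1-2\eta$. So, for every $\lambda\ne0$, the good blocks with $\lambda\cdot Z>0$ have probability at least $\eta$. The finite sum
\[
\Phi(\lambda)=\sum_{\omega\text{ good}}P(\omega)e^{\lambda\cdot Z(\omega)}
\]
is therefore at least $\eta$ everywhere. By compactness of the unit sphere, it tends to infinity with $|\lambda|$. Let $\lambda$ minimize $\Phi$, and put $Q(\omega)=P(\omega)e^{\lambda\cdot Z(\omega)}/\Phi(\lambda)$ on good blocks. Then $\E_QZ=0$, which gives $\E_Qn_i=R^{k-i}$ and $H(Q)=-\E_Q\log P+\log\Phi(\lambda)$. By \eqref{eq:block} and \eqref{eq:h}, $-\E_Q\log P=2\HH(R)(R^{k-1}-1)$.
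\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Fix $L$, and let $K\to\infty$. The numbers $\lfloor R^{K-i}\rfloor$, $i=k,\dots,K$, form an admissible sequence. By Lemma \ref{lem:skel} with $\beta=(R-2)/2$, they are the Horton-Strahler numbers of a tree $S$ with $V_S(r)\le Cr^{3/2}$. This tree has $n=\lfloor R^{K-k}\rfloor$ leaf edges and $n-1$ other edges. Pair the latter with distinct leaf edges, and replace the one remaining leaf edge by a fixed good tree.

Choose nonnegative integers $\nu_\omega=nQ(\omega)+O(1)$, indexed by the good blocks, with sum $n-1$. Assign blocks to the pairs so that $\omega$ is used $\nu_\omega$ times. In each pair, replace the leaf edge by the tree of the block and the other edge by its corridor. The resulting tree $T$ gives back $S$ after $k-1$ prunings, and the assignment can be read off from $T$. So we obtain
\[
\frac{(n-1)!}{\prod_\omega\nu_\omega!}=2^{nH(Q)-o(n)}
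\]
different trees.

For $i\ge k$, such a tree has $N_i=\lfloor R^{K-i}\rfloor$. For $i<k$, Lemma \ref{lem:tilt} gives $N_i=nR^{k-i}+O(1)=R^{K-i}+O(1)$, with an error bounded independently of $K$. Since $\alpha>1$, we have $T\in\mathscr T_{K,R}$ for large $K$.

Subdivide all the pieces as in Lemma \ref{lem:good}, and call the result $T^*$. Every corridor now has a main path of length at least $r_*/B$. If $r\le r_*/(2B)$, the descendants within distance $r$ of any vertex lie in at most three pieces, so
\[
V_{T^*}(r)/r^2\le3\psi(r).
\]
If $r>r_*/(2B)$, they lie in at most $V_S(Br/r_*+1)\le C(r/r_*)^{3/2}$ pieces. Each piece has at most $Br_*^2$ edges, so
\[
V_{T^*}(r)/r^2\le C(r_*/r)^{1/2}.
\]
Thus the series in Theorem \ref{thm:draw} is bounded for $T^*$ by a constant that depends only on $R$. So $T^*$ has a $C$-drawing, and $T$ has a $CL$-drawing. By Lemma \ref{lem:tilt},
\[
\liminf_{K\to\infty}\frac{\log|\mathscr T^{CL}_{K,R}|}{2R^{K-1}}\ge\frac{H(Q)}{2R^{k-1}}\ge\HH(R)-CR^{-k}.
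\]
This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

Since $\HH(4)=1$ and $\underline\Delta_L(R)\ge0$, the hypothesis gives $1-\HH(R)\le\overline\Delta_L(4)$. Pinsker's inequality gives $1-H(z)\ge2(z-\frac12)^2$, so $1-\HH(R)\ge(2/R-\frac12)^2$ by \eqref{eq:H}. Hence $|2/R-\frac12|\le\overline\Delta_L(4)^{1/2}$, and part 3) of Theorem \ref{thm:main} gives the claim. \qed

\end{document}
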